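# Strong Consistency of Sign-Perturbed Sums: An Exact Criterion and an Iterated-Logarithm Excitation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Sign-Perturbed Sums (SPS) method gives confidence regions with exact finite-sample coverage for linear regression with independent, symmetric noise. The regions are known to shrink to the true parameter under persistent excitation and growth restrictions on the regressors and the noise variances. We replace these sufficient conditions by a necessary and sufficient one, which requires no noise moments and no prescribed rate of excitation. It is valid under a weak restriction on the leverages of the regressors, whose exponent we show to be critical. We also find exactly which of these regressor sequences give consistency for all noises with a bounded moment of a given order, and we compute the almost sure limiting size of the regions. For bounded regressors and noise with constant variance and a bounded moment of order above two, the threshold for strong consistency is $\lambda_{\min}/\log\log\lambda_{\max}\to\infty$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the Gram matrix. The results also cover the ellipsoidal outer-approximation.

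## I. INTRODUCTION

A model estimated from noisy data should come with a statement of its accuracy. A confidence region provides one. It is useful if it covers the true parameter with the stated probability and becomes small as data accumulate.

The Sign-Perturbed Sums (SPS) method of Csáji, Campi and Weyer [5] meets the first requirement exactly, at every sample size. The same authors addressed the second in [4]. They proved strong consistency when the averaged Gram matrix of the regressors $\varphi_t$ has a positive definite limit and, with $N_t$ denoting the noise,

$$\sum_t \frac{\|\varphi_t\|^4}{t^2}<\infty,\qquad \sum_t\frac{(\mathbb E N_t^2)^2}{t^2}<\infty. \tag{1}$$

In the journal version [15], the smallest eigenvalue of the averaged Gram matrix need only stay away from zero. Consistency has since been proved for instrumental-variable and ARX versions of SPS [14], [3]. Szentpéteri and Csáji [12], [13] obtained finite-sample size bounds for subgaussian noise under excitation and coherence assumptions. All these results give sufficient conditions, and they use finite variances and excitation that grows linearly with the sample size.

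The least-squares estimate (LSE) needs much less. By a theorem of Lai, Robbins and Wei [11], it is strongly consistent under bounded variances as soon as the smallest eigenvalue of the Gram matrix diverges, however slowly. This raises the question of whether SPS is consistent whenever the LSE is, and if not, what more it requires.

We answer this question. Under a weak leverage assumption, Theorem 2 characterizes strong consistency of SPS for every independent symmetric noise sequence. It contains the consistency theorems of [4], [15]. Theorem 4 gives the limiting size of the regions with its exact constant, and Theorem 5 turns the characterization into explicit conditions on the regressors. For bounded regressors and noise with a bounded moment of order above two, excitation of order $n$ can be replaced by any excitation that outgrows $\log\log n$. At or below that order, the regions can fail to shrink although the LSE converges.

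Section II recalls the method and states the assumptions. Section III presents the results, and Section IV applies them to an FIR system. The appendices contain the proofs.

## II. THE SIGN-PERTURBED SUMS METHOD

### A. Problem Setting

We observe

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,2,\dots,$$

where $\varphi_t\in\mathbb R^d$ is known and $\theta^*\in\mathbb R^d$ is unknown. Define

$$V_n\triangleq\sum_{t=1}^n\varphi_t\varphi_t^\top,\qquad \lambda_n\triangleq\lambda_{\min}(V_n),\qquad \Lambda_n\triangleq\lambda_{\max}(V_n),$$

and let $L_n\triangleq\log\log\max\{\Lambda_n,e^e\}$. Let $n_0$ be the first index at which $V_n$ is invertible. For $n\ge n_0$, the LSE and the leverage of the newest regressor are

$$\hat\theta_n\triangleq V_n^{-1}\sum_{t=1}^n\varphi_tY_t,\qquad h_n\triangleq\varphi_n^\top V_n^{-1}\varphi_n\in[0,1].$$

Series involving $h_t$ start at $t=n_0$.

### B. Main Assumptions

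**A1** *The $N_t$ are independent, and each is symmetric about zero.*

**A2** *The regressors are deterministic and $\lambda_n\to\infty$.*

**A3** *(leverage restriction) For some $\gamma\in(0,1)$,*

$$\sum_{t:\,h_t>0}\exp(-h_t^{-\gamma})<\infty .$$

Without $\lambda_n\to\infty$, even the LSE is inconsistent under i.i.d. Gaussian noise. Assumption A3 holds if $\sum_t h_t^a<\infty$ for some $a>0$. It also holds if $h_t=O((\log t)^{-1-a})$ for some $a>0$, which permits regressors of nearly exponential growth. For bounded regressors it follows from A2 (Corollary 6).

### C. Construction of the SPS Confidence Region

Fix integers $m>q>0$. Let $\alpha_{i,t}$, $1\le i<m$, $t\ge1$, be i.i.d. uniform signs, independent of the noise, and put $\alpha_{0,t}=1$. As in the consistency proof of [4], the same signs are used for all sample sizes. At sample size $n$, let

$$S_i(\theta)\triangleq V_n^{-1/2}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^\top\theta),\qquad 0\le i<m.$$

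These are the sums of [4] multiplied by $\sqrt n$, which does not affect their ranking. The region $\hat\Theta_n$ consists of those $\theta$ for which at least $q$ of $\|S_1(\theta)\|,\dots,\|S_{m-1}(\theta)\|$ rank above $\|S_0(\theta)\|$. Ties are resolved by an independent uniform permutation of the indices.

**Theorem 1** ([5]). *Under A1, with deterministic regressors, $\mathbb P(\theta^*\in\hat\Theta_n)=1-q/m$ for every $n\ge n_0$.*

### D. Ellipsoidal Outer-Approximation

Let $r_n$ be the $q$th largest of the numbers

$$\sup\{\|S_0(\theta)\|^2:\ \|S_0(\theta)\|\le\|S_i(\theta)\|\},\qquad 1\le i<m.$$

The outer-approximation of [5], which is computable by convex programming, is

$$\bar\Theta_n\triangleq\{\theta:(\theta-\hat\theta_n)^\top V_n(\theta-\hat\theta_n)\le r_n\}\supseteq\hat\Theta_n .$$

## III. STRONG CONSISTENCY

For $\Theta\subseteq\mathbb R^d$, let $\rho(\Theta)\triangleq\sup_{\theta\in\Theta}\|\theta-\theta^*\|$, with $\rho(\emptyset)=\operatorname{diam}(\emptyset)=0$. A sequence of regions $\Theta_n$ is *strongly consistent* if $\rho(\Theta_n)\to0$ almost surely (a.s.). This is the notion used in [4]. Put

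$$W_n\triangleq(\hat\theta_n-\theta^*)^\top V_n(\hat\theta_n-\theta^*).$$

**Theorem 2.** *Assume A1–A3. For every $m>q>0$, the following are equivalent:*

*(a) the SPS regions $\hat\Theta_n$ are strongly consistent;*

*(b) the ellipsoids $\bar\Theta_n$ are strongly consistent;*

*(c) $W_n/\lambda_n\to0$ a.s.*

*If they fail, then $\limsup_n\rho(\hat\Theta_n)>0$ a.s.*

Condition (c) involves neither the signs nor $m$ and $q$. Consistency at one confidence level therefore implies consistency at all levels.

**Corollary 3.** *Assume A1–A3.*

*(i) If $\Lambda_n/\lambda_n$ is bounded, then SPS is strongly consistent if and only if $\hat\theta_n\to\theta^*$ a.s.*

*(ii) With no restriction on $\Lambda_n/\lambda_n$, statements (a)–(c) hold if*

$$\sum_t\mathbb E\min\{1,\,h_tN_t^2/\lambda_t\}<\infty. \tag{2}$$

Both results are proved in Appendix I. To recover the theorems of [4], [15], suppose that (1) holds and that $\lambda_t\ge ct$ eventually, with $c>0$. Then $h_t\le\|\varphi_t\|^2/(ct)$, so $\sum_t h_t^2<\infty$ and A3 holds. The terms of (2) are eventually at most $\|\varphi_t\|^2\,\mathbb EN_t^2/(ct)^2$, which is summable by Cauchy–Schwarz. Condition (2) also admits infinite variances. For example, with bounded regressors and $\lambda_t\ge ct$, it holds for every integrable i.i.d. noise.

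The next theorem gives the size of the regions, whether or not they shrink.

**Theorem 4.** *Assume A1–A3, $\mathbb EN_t^2=\sigma^2>0$ for all $t$, and $\sup_t\mathbb E|N_t|^\nu<\infty$ for some $\nu>2$. Let $\Theta_n$ denote either $\hat\Theta_n$ or $\bar\Theta_n$.*

*(i) If $\sum_t(h_t/\lambda_t)^{\nu/2}<\infty$, then, as an identity in $[0,\infty]$,*

$$\limsup_{n\to\infty}\rho(\Theta_n)^2=\frac{2\sigma^2}{q}\,\limsup_{n\to\infty}\frac{\log\log\Lambda_n}{\lambda_n}\quad\text{a.s.} \tag{3}$$

*(ii) If $\sum_t(h_t/L_t)^{\nu/2}<\infty$, then*

$$\limsup_{n\to\infty}\frac{\lambda_n\operatorname{diam}(\Theta_n)^2}{\log\log\Lambda_n}=\frac{8\sigma^2}{q}\quad\text{a.s.} \tag{4}$$

The proof, in Appendix II, rests on an iterated-logarithm estimate for matrix-normalized sums. Laws of this kind were studied by Koval [9], [10]. We prove the version needed here, which treats the $m$ sums jointly, allows a general normalizing sequence, and has the exact constant.

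In practice the noise distribution is unknown, so one wants conditions on the regressors alone.

**Theorem 5.** *Assume A2 and A3, and let $\nu>0$. SPS is strongly consistent for every noise sequence satisfying A1 and $\sup_t\mathbb E|N_t|^\nu<\infty$ if and only if*

$$\frac{\lambda_n}{\log\log\Lambda_n}\to\infty\qquad\text{and}\qquad\sum_t\Big(\frac{h_t}{\lambda_t}\Big)^{\nu/2}<\infty. \tag{5}$$

For the LSE under infinite-variance noise, conditions that are necessary in this worst-case sense were given by Jin and Chen [7].

**Corollary 6.** *Assume A1, A2 and $\sup_t\|\varphi_t\|<\infty$. Suppose that $\mathbb EN_t^2=\sigma^2>0$ for all $t$ and $\sup_t\mathbb E|N_t|^\nu<\infty$ for some $\nu>2$. Then A3, (3) and (4) hold. In particular,*

$$\text{SPS is strongly consistent}\iff\frac{\lambda_n}{\log\log\Lambda_n}\to\infty .$$

Theorem 5 and Corollary 6 are proved in Appendix III. Finally, Theorem 2 becomes false if any exponent $\gamma>1$ is allowed in A3, even under persistent excitation.

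**Proposition 7.** *For every $m>q>0$, there is a system with $d=1$ that satisfies A1, A2, $\lambda_n/n\to\infty$ and (c), for which the series in A3 converges for every $\gamma>1$, and yet $\limsup_n\rho(\hat\Theta_n)\ge1/2$ a.s.*

The construction is in Appendix IV. We do not settle the boundary case $\gamma=1$.

## IV. EXAMPLE

### A. Second Order FIR System

Consider

$$Y_t=b_1^*U_{t-1}+b_2^*U_{t-2}+N_t,$$

with i.i.d. Gaussian or Laplacian noise of mean zero and variance $\sigma^2$. The input $U_t\in\{-1,1\}$ is deterministic and switches rarely. Let $k_n$ be the number of $t\le n$ with $U_{t-1}\ne U_{t-2}$, and suppose that $k_n\to\infty$ and $k_n\le n/2$.

Each regressor is $\pm(1,1)^\top$ or $\pm(1,-1)^\top$. Hence $\lambda_n=2k_n$ and $\Lambda_n=2(n-k_n)$, and Corollary 6 gives

$$\limsup_n\rho(\hat\Theta_n)^2=\frac{\sigma^2}{q}\limsup_n\frac{\log\log n}{k_n}\quad\text{a.s.}$$

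| Number of switches | LSE | $\limsup_n\rho(\hat\Theta_n)$ |
|---|---|---|
| $k_n/\log\log n\to\infty$ | consistent | $0$ |
| $k_n\sim c\log\log n$ | consistent | $\sigma/\sqrt{qc}$ |
| $k_n=o(\log\log n)$ | consistent | $\infty$ |

The theorems of [4], [15] apply only when $k_n$ grows linearly.

The threshold arises because the SPS region is close to an ellipsoid with shape $V_n$ and a single random radius. Noise in the well-excited direction $(1,1)$ occasionally raises this radius to order $\sqrt{\log\log n}$. The poorly excited direction $(1,-1)$ is then stretched by the same factor.

## V. SUMMARY AND CONCLUSION

Under a weak leverage restriction, the SPS regions and their outer ellipsoids shrink to the true parameter exactly when $W_n/\lambda_n\to0$ a.s. For well-conditioned regressors, this is the same as strong consistency of the LSE. For ill-conditioned regressors it can be strictly stronger, and (3) measures the difference exactly. For bounded regressors and noise as in Corollary 6, the excitation that SPS needs is precisely $\lambda_n/\log\log\Lambda_n\to\infty$.

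## APPENDIX I
## PROOFS OF THEOREM 2 AND COROLLARY 3

Throughout, $n\ge n_0$, matrix norms are spectral unless marked otherwise, and $C$ denotes a finite constant that may change from line to line. Put $w_{t,n}\triangleq V_n^{-1/2}\varphi_t$. Then

$$\sum_{t\le n}w_{t,n}w_{t,n}^\top=I,\qquad \|w_{t,n}\|^2\le h_t\quad(n_0\le t\le n). \tag{6}$$

For $n_0\le s\le n$, the matrix $V_n^{-1/2}V_s^{1/2}$ has norm at most one. Hence, for a fixed vector $x$ and a fixed matrix $A$, both $\|V_n^{-1/2}x\|$ and $\|V_n^{-1/2}AV_n^{-1/2}\|$ are nonincreasing in $n$. We call this *monotonicity*. By A2, both quantities tend to zero. Assumption A3 gives

$$\#\{t:h_t>x\}\le C\exp(x^{-\gamma})\qquad\text{for all }x>0. \tag{7}$$

Define

$$Z_{i,n}\triangleq\sum_{t\le n}\alpha_{i,t}w_{t,n}N_t,\qquad K_{i,n}\triangleq\sum_{t\le n}\alpha_{i,t}w_{t,n}w_{t,n}^\top,\qquad\kappa_n\triangleq\max_{1\le i<m}\|K_{i,n}\|.$$

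Then $Z_{0,n}=V_n^{1/2}(\hat\theta_n-\theta^*)$ and $W_n=\|Z_{0,n}\|^2$. Let $\tau_n$ be the $q$th largest of $\|Z_{i,n}-K_{i,n}Z_{0,n}\|$, $1\le i<m$. Separating the noise sums from the perturbed Gram matrices follows [4], and the matrices $K_{i,n}$ also appear in [12].

**Lemma 8.** *If $\kappa_n<1$, then for $\Theta_n=\hat\Theta_n$ and for $\Theta_n=\bar\Theta_n$,*

$$\frac{\tau_n}{(1+\kappa_n)\sqrt{\lambda_n}}\le\frac{\operatorname{diam}(\Theta_n)}2\le\frac{\tau_n}{(1-\kappa_n)\sqrt{\lambda_n}},$$

$$\frac{\operatorname{diam}(\Theta_n)}2\le\rho(\Theta_n)\le\|\hat\theta_n-\theta^*\|+\frac{\tau_n}{(1-\kappa_n)\sqrt{\lambda_n}}.$$

*Proof.* Write $u=V_n^{1/2}(\theta-\hat\theta_n)$ and $D_i=Z_{i,n}-K_{i,n}Z_{0,n}$. Then $S_0(\theta)=-u$ and $S_i(\theta)=D_i-K_{i,n}u$.

If $(1+\kappa_n)\|u\|<\|D_i\|$, then $\|S_i(\theta)\|>\|S_0(\theta)\|$. If $\|S_i(\theta)\|\ge\|S_0(\theta)\|$, then $(1-\kappa_n)\|u\|\le\|D_i\|$. Therefore

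$$\Big\{\theta:\|u\|<\frac{\tau_n}{1+\kappa_n}\Big\}\subseteq\hat\Theta_n\subseteq\bar\Theta_n\subseteq\Big\{\theta:\|u\|\le\frac{\tau_n}{1-\kappa_n}\Big\}.$$

The claims follow because the ellipsoid $\{\theta:\|u\|\le r\}$ has center $\hat\theta_n$ and longest semi-axis $r/\sqrt{\lambda_n}$. □

**Lemma 9.** *Under A2 and A3, $\kappa_n\to0$ a.s.*

*Proof.* Fix $i\ge1$. For $j\ge0$, let $H_j=\{t\ge n_0:2^{-j-1}<h_t\le2^{-j}\}$. By (7), $|H_j|\le C\exp(2^{(j+1)\gamma})$. For nonempty $H_j$, let $K_n^{(j)}$ be the part of $K_{i,n}$ contributed by $t\in H_j$. Monotonicity gives

$$\sup_n\|K^{(j)}_n\|=\max_{n\in H_j}\|K^{(j)}_n\|.$$

By (6), each entry of $K_n^{(j)}$ is a Rademacher sum whose squared coefficients total at most $\sum_{t\in H_j,\,t\le n}\|w_{t,n}\|^4\le d\,2^{-j}$. The standard bound for the expected maximum of subgaussian variables yields

$$\mathbb E\sup_n\|K_n^{(j)}\|\le d\sqrt{2d\,2^{-j}\log(2d^2|H_j|)}\le C\,2^{-j(1-\gamma)/2}.$$

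Thus $\sum_j\sup_n\|K_n^{(j)}\|<\infty$ a.s. Each $H_j$ is finite, so $K_n^{(j)}\to0$ for each $j$, and dominated convergence gives $\sum_j\|K_n^{(j)}\|\to0$ a.s. The remaining terms of $K_{i,n}$ have $t<n_0$ or $\varphi_t=0$, and their sum also tends to zero. □

### A. Sufficiency in Theorem 2

Suppose that (c) holds. By A1, the sequence $(\alpha_{i,t}N_t)_t$ has the same law as $(N_t)_t$. Hence $Z_{i,n}/\sqrt{\lambda_n}\to0$ a.s. for every $i$, and so $\tau_n/\sqrt{\lambda_n}\to0$ a.s. Also $\|\hat\theta_n-\theta^*\|^2\le W_n/\lambda_n$. Lemmas 8 and 9 give (b), and (b) implies (a) by inclusion.

### B. Necessity in Theorem 2

A large region requires $q$ of the perturbed sums to be large at the same time. We show that this happens infinitely often whenever (c) fails. Put

$$X_{i,n}\triangleq\frac{Z_{i,n}}{\sqrt{\lambda_n}},\qquad\zeta_n\triangleq\frac{\min_{1\le i<m}\|X_{i,n}\|}{1+\|X_{0,n}\|},\qquad\zeta\triangleq\limsup_n\zeta_n.$$

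Deleting finitely many summands changes each $X_{i,n}$ by $o(1)$ and leaves $\zeta$ unchanged. By Kolmogorov's zero–one law, $\zeta$ is a.s. equal to a constant in $[0,\infty]$. Moreover,

$$\tau_n/\sqrt{\lambda_n}\ge\min_{1\le i<m}\|X_{i,n}\|-\kappa_n\|X_{0,n}\|\ge(\zeta_n-\kappa_n)(1+\|X_{0,n}\|).$$

Since $\tau_n\ge0$, this gives $\tau_n/\sqrt{\lambda_n}\ge\zeta_n-\kappa_n$. By Lemmas 8 and 9, $\limsup_n\rho(\hat\Theta_n)\ge\zeta$ a.s. Both (a)⇒(c) and the last assertion of the theorem therefore follow once we show that $\zeta=0$ implies (c).

Suppose that $\zeta=0$ a.s. The array $(\alpha_{i,t}N_t)_{0\le i<m,\,t\ge1}$ has the law of $(\epsilon_{i,t}|N_t|)$, where all the $\epsilon_{i,t}$, including those with $i=0$, are i.i.d. uniform signs independent of the noise. By Fubini's theorem, we may fix values of the $|N_t|$ for which $\zeta_n\to0$ a.s. with respect to these signs. Then

$$X_{i,n}=\sum_{t\le n}\epsilon_{i,t}x_{t,n}$$

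with deterministic vectors $x_{t,n}$, and we must show that $X_{0,n}\to0$ a.s. Let $v_n=\sum_{t\le n}\|x_{t,n}\|^2$.

*Step 1: $v_n\to0$.* We have $\mathbb E\|X_{i,n}\|^2=v_n$ and $\mathbb E\|X_{i,n}\|^4\le3v_n^2$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(\|X_{i,n}\|^2\ge v_n/2)\ge\tfrac1{12},\qquad\mathbb P(\|X_{0,n}\|^2\le2v_n)\ge\tfrac12.$$

The $m$ sums are now independent, so

$$\mathbb P\Big(\zeta_n\ge\frac{\sqrt{v_n/2}}{1+\sqrt{2v_n}}\Big)\ge\tfrac12\,12^{1-m}.$$

Since $\zeta_n\to0$ in probability, $v_n\to0$.

*Step 2: a coupling.* Take uniform signs $\eta_t$ and labels $c_t$ uniform on $\{0,\dots,m-1\}$, independent of each other and of the $\epsilon_{i,t}$. Set

$$\epsilon'_{i,t}=\begin{cases}\eta_t,&c_t=i,\\ \epsilon_{i,t},&c_t\ne i.\end{cases}$$

The array $\epsilon'$ again consists of i.i.d. uniform signs. If $X'_{i,n}$ and $\zeta_n'$ are built from it, then $\zeta'_n\to0$ a.s. For almost every sequence $\eta$, this also holds conditionally on $\eta$.

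Let $G_n=\sum_{t\le n}\eta_tx_{t,n}$. Given $\eta$, the variables $\epsilon'_{i,t}$, $t\ge1$, are independent, with means $\eta_t/m$ and variances at most one. Hence, for every $i$,

$$\mathbb E\big[\|X'_{i,n}-G_n/m\|^2\,\big|\,\eta\big]\le v_n\to0.$$

Consequently,

$$\zeta'_n-\frac{\|G_n\|}{m+\|G_n\|}\to0$$

in conditional probability. Since $G_n$ is determined by $\eta$, it follows that $G_n\to0$ for almost every $\eta$. The process $(G_n)$ has the law of $(X_{0,n})$, which proves (c). □

### C. Proof of Corollary 3

Part (i) follows from Theorem 2 and

$$\|\hat\theta_n-\theta^*\|^2\le W_n/\lambda_n\le(\Lambda_n/\lambda_n)\|\hat\theta_n-\theta^*\|^2.$$

For (ii) we use a standard argument for matrix-normalized strong laws; compare [8], [2]. Let $\|x\|_{(n)}=\|V_n^{-1/2}x\|/\sqrt{\lambda_n}$. These Euclidean norms decrease to zero, and

$$W_n/\lambda_n=\Big\|\sum_{t\le n}\varphi_tN_t\Big\|_{(n)}^2.$$

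The vectors $x_t=\varphi_tN_t\mathbf 1\{h_tN_t^2\le\lambda_t\}$ are independent and centered. By (2) and the Borel–Cantelli lemma, a.s. $x_t=\varphi_tN_t$ for all large $t$. Also by (2), the numbers $e_t=\mathbb E\|x_t\|_{(t)}^2$ are summable. For fixed $s\ge n_0$,

$$\Big\|\sum_{s<t\le n}x_t\Big\|_{(n)}^2+\sum_{t>n}e_t,\qquad n\ge s,$$

is a nonnegative supermartingale. Finitely many summands do not affect the upper limit of $W_n/\lambda_n$, so the maximal inequality gives

$$\mathbb P\big(\limsup_nW_n/\lambda_n>\delta\big)\le\delta^{-1}\sum_{t>s}e_t$$

for every $\delta>0$. Letting $s\to\infty$ proves (c). □

## APPENDIX II
## PROOF OF THEOREM 4

We use the following maximal form of the Bernstein and Bennett inequalities [6]. If $\xi_t$ are independent and centered, $|\xi_t|\le a$, and $\sum_t\mathbb E\xi_t^2\le v$, then for $y>0$,

$$\mathbb P\Big(\max_n\sum_{t\le n}\xi_t\ge y\Big)\le\min\Big\{\exp\Big(-\frac{y^2}{2(v+ay)}\Big),\ \Big(\frac{ev}{ay}\Big)^{y/a}\Big\}. \tag{8}$$

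**Lemma 10.** *Assume A1, A2, $\mathbb EN_t^2\le\sigma^2$ with $\sigma>0$, and $\sup_t\mathbb E|N_t|^\nu<\infty$ with $\nu>2$. Let $b_n\to\infty$ be positive, deterministic and nondecreasing, with*

$$\sum_t(h_t/b_t)^{\nu/2}<\infty,\qquad\ell\triangleq\limsup_nL_n/b_n<\infty.$$

*Then*

$$\limsup_n\frac1{b_n}\sum_{i=0}^{m-1}\|Z_{i,n}\|^2\le2\sigma^2\ell\quad\text{a.s.}$$

*Proof.* Consider the independent, symmetrically distributed $d\times m$ matrices

$$x_t=N_t\varphi_t(\alpha_{0,t},\dots,\alpha_{m-1,t})$$

and the norms $|x|_n=\|V_n^{-1/2}x\|_F$, which are nonincreasing in $n$. Here $\|\cdot\|_F$ is the Frobenius norm. We have

$$\Big|\sum_{t\le n}x_t\Big|_n^2=\sum_{i=0}^{m-1}\|Z_{i,n}\|^2,\qquad|x_t|_t^2=mh_tN_t^2.$$

The variables $\alpha_{0,t},\dots,\alpha_{m-1,t}$ are orthonormal in $L^2$. Hence (6) gives

$$\sum_{t\le n}\mathbb E\langle A,V_n^{-1/2}x_t\rangle^2\le\sigma^2\qquad\text{whenever }\|A\|_F=1. \tag{9}$$

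Fix $\delta\in(0,1)$; the constants $C$ may depend on it. The sets $B_j=\{n\ge n_0:2^j\le b_n<2^{j+1}\}$ are finite intervals. We consider only large $j$ for which $B_j$ is nonempty. For $t\in B_j$, write $x_t=x_t'+x_t''+x_t'''$, where the three terms are $x_t$ times the indicators of

$$|x_t|_t\le2^{-j},\qquad2^{-j}<|x_t|_t\le\delta2^{j/2},\qquad|x_t|_t>\delta2^{j/2},$$

respectively. Each truncation preserves symmetry and (9). For $n\in B_j$, let $M_n'$ and $M_n''$ be the sums of $x_t'$ and $x_t''$ over $t\in B_j$, $t\le n$.

*Terms before the block.* Let $p_j=\min B_j-1$. By (9), $\mathbb E|\sum_{t\le p_j}x_t|_{p_j}^2\le dm\sigma^2$, so

$$\sum_j2^{-j}\Big|\sum_{t\le p_j}x_t\Big|_{p_j}^2<\infty\quad\text{a.s.}$$

By monotonicity, $|\sum_{t\le p_j}x_t|_n=o(\sqrt{b_n})$ a.s., uniformly over $n\in B_j$.

*Large terms.* Markov's inequality gives $\mathbb P(x_t'''\ne0)\le C(h_t/b_t)^{\nu/2}$. Hence a.s. $x_t'''=0$ for all large $t$.

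*Intermediate terms.* For $n\in B_j$, Markov's inequality gives

$$\mathbb P(x_n''\ne0)\le C\,2^{j\nu}h_n^{\nu/2}\le C\,2^{3j\nu/2}(h_n/b_n)^{\nu/2}.$$

Each entry of $V_n^{-1/2}(M_n''-x_n'')$ is a sum of independent centered variables bounded by $a=\delta2^{j/2}$, with total variance at most $\sigma^2$. The second bound in (8), with $y=2\nu a$, gives

$$\mathbb P\big(|M_n''-x_n''|_n>2\nu a\sqrt{dm}\big)\le C\,2^{-2j\nu}.$$

The events in the last two displays are independent. The probability that both occur is therefore at most $C(h_n/b_n)^{\nu/2}$, which is summable in $n$. Thus a.s., for all large $j$,

$$|M_n''|_n\le(1+2\nu\sqrt{dm})\,\delta\,2^{j/2} \tag{10}$$

at every $n\in B_j$ with $x_n''\ne0$. The sum $M_n''$ is zero before the first such time, and $|M_n''|_n$ cannot increase at any other time. So (10) holds throughout $B_j$.

*Small terms.* Divide $B_j$ into cells

$$B_{j,k}=\{n\in B_j:k\delta\le\log\det V_n<(k+1)\delta\}.$$

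For large $j$, only $k\ge1$ occurs. In a nonempty cell, let $n_-$ and $n_+$ be the first and last elements. For $n$ in the cell, the eigenvalues of $V_n^{-1/2}V_{n_+}V_n^{-1/2}$ are at least one and their product is at most $e^\delta$. Hence $|x|_n\le e^{\delta/2}|x|_{n_+}$. Also $k\delta\le d\log\Lambda_{n_-}$, so for large $j$,

$$\log k\le(\ell+\delta)b_{n_-}.$$

Fix a finite $\delta$-net of the Frobenius unit sphere, and let

$$y^2=2\sigma^2(1+\delta)^2(\ell+2\delta)b_{n_-}.$$

For large $j$ we have $2^{-j}y\le\delta\sigma^2$. For $A$ in the net, (9) and the first bound in (8) give

$$\mathbb P\Big(\max_{n\in B_{j,k}}\langle A,V_{n_+}^{-1/2}M_n'\rangle\ge y\Big)\le e^{-(1+\delta)(\ell+2\delta)b_{n_-}}\le k^{-1-\delta}e^{-\delta2^j}.$$

This is summable over $j$, $k$ and the net. The Frobenius norm of a matrix is at most $(1-\delta)^{-1}$ times its largest inner product with the net. Hence a.s., for all large $n$,

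$$|M_n'|_n\le e^{\delta/2}\,\frac{1+\delta}{1-\delta}\,\sigma\sqrt{2(\ell+2\delta)b_n}.$$

Add the four contributions and let $\delta\to0$ along a sequence. □

**Lemma 11.** *In addition to the hypotheses of Lemma 10, assume A3 and $\mathbb EN_t^2=\sigma^2$ for all $t$. Then*

$$\limsup_n\tau_n^2/b_n=2\sigma^2\ell/q\quad\text{a.s.}$$

*Proof.* By Lemmas 9 and 10, $\kappa_n\|Z_{0,n}\|=o(\sqrt{b_n})$ a.s. So $\tau_n$ differs by $o(\sqrt{b_n})$ from the $q$th largest of $\|Z_{1,n}\|,\dots,\|Z_{m-1,n}\|$. The square of the latter is at most $q^{-1}\sum_i\|Z_{i,n}\|^2$, and Lemma 10 gives the upper bound.

For the lower bound, we may assume $\ell>0$ and $\sigma=1$. It suffices to prove

$$\limsup_n\min_{1\le i\le q}\|Z_{i,n}\|/\sqrt{b_n}\ge\sqrt{2\ell/q}\quad\text{a.s.} \tag{11}$$

*Reduction to one coordinate.* Some diagonal entry of $V_n$ is at least $\Lambda_n/d$. We can therefore choose a coordinate $c$ and an infinite set $\mathcal N$ of indices along which $L_n/b_n\to\ell$ and $(V_n)_{cc}\ge\Lambda_n/d$. Let $a_t$ be the $c$th coordinate of $\varphi_t$, and put

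$$s_n=\sum_{t\le n}a_t^2=(V_n)_{cc},\qquad T_{i,n}=\sum_{t\le n}\alpha_{i,t}a_tN_t.$$

Cauchy–Schwarz gives $x_c^2\le s_n\,x^\top V_n^{-1}x$ for every $x\in\mathbb R^d$. Hence

$$a_n^2\le h_ns_n,\qquad|T_{i,n}|\le\sqrt{s_n}\,\|Z_{i,n}\|. \tag{12}$$

By Lemma 10, a.s. $|T_{i,n}|\le\sqrt{(2\ell+1)s_nb_n}$ for all large $n$.

*Blocks with small leverages.* Fix $\delta\in(0,1)$ and $\beta>1$. Choose $z>0$ so large that a standard normal variable exceeds $z$ with probability greater than $e^{-(1+\delta)z^2/2}$. For large $k$, let

$$t_k=\max\{t:s_t\le\beta^k\},\qquad I_k=(t_{k-1},t_k],\qquad\Delta_k=s_{t_k}-s_{t_{k-1}}.$$

We have $s_t\ge\lambda_t\to\infty$, and $h_t\to0$ by A3. Thus (12) gives $s_{t_k}\sim\beta^k$ and $\Delta_k\sim(1-1/\beta)\beta^k$.

For $n\in\mathcal N$, let $\bar k$ be the largest integer with $\beta^{\bar k}<s_n$. Then $t_{\bar k}<n$, and $\log\bar k\sim L_n\sim\ell b_n$ along $\mathcal N$. Call $k\in(\bar k/2,\bar k]$ *good* if

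$$h_t\le(\tfrac12\log\bar k)^{-1/\gamma}\qquad\text{for all }t\in I_k.$$

By (7), at most $C\sqrt{\bar k}$ values of $t$ violate this bound. So at least $\bar k/3$ values of $k$ are good when $n$ is large.

*A simultaneous deviation in one block.* We use the subdivision argument of de Acosta [1]. Put

$$J=\Big\lfloor\frac{2(1-\delta)\log\bar k}{q(1+\delta)z^2}\Big\rfloor.$$

For good $k$, (12) and $\gamma<1$ imply $\max_{t\in I_k}a_t^2=o(\Delta_k/J)$, uniformly in $k$. We can therefore cut $I_k$ into $J$ consecutive pieces, each with $\sum a_t^2=(1+o(1))\Delta_k/J$. For each piece $P$, the vector

$$(\Delta_k/J)^{-1/2}\sum_{t\in P}a_tN_t(\alpha_{1,t},\dots,\alpha_{q,t})$$

has covariance $(1+o(1))I$. The $\nu$th moments of its summands total at most

$$C\big(J\max_{t\in I_k}a_t^2/\Delta_k\big)^{\nu/2-1}=o(1).$$

By Lyapunov's central limit theorem, these vectors converge in law to a standard normal vector along any choice of good blocks and pieces. Hence, for all large $n\in\mathcal N$ and every piece, the probability that all $q$ coordinates exceed $z$ is at least $e^{-q(1+\delta)z^2/2}$.

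The pieces are independent. So, for every good $k$, the event

$$\min_{1\le i\le q}(T_{i,t_k}-T_{i,t_{k-1}})\ge z\sqrt{J\Delta_k} \tag{13}$$

has probability at least $e^{-Jq(1+\delta)z^2/2}\ge\bar k^{-(1-\delta)}$.

*Conclusion.* The blocks are independent, so (13) holds for some good $k$ with probability at least $1-\exp(-\bar k^\delta/3)$, which tends to one. Therefore a.s. this happens for infinitely many $n\in\mathcal N$. For such $n$, if large, and the corresponding $k$, we have $b_{t_{k-1}}\le b_{t_k}\le b_n$ and

$$\min_{1\le i\le q}\frac{\|Z_{i,t_k}\|}{\sqrt{b_{t_k}}}\ge\frac{z\sqrt{J\Delta_k}-\sqrt{(2\ell+1)s_{t_{k-1}}b_n}}{\sqrt{s_{t_k}b_n}}.$$

Along these indices $t_k\to\infty$, and the right-hand side tends to

$$\sqrt{\frac{2\ell(1-\delta)(1-1/\beta)}{q(1+\delta)}}-\sqrt{\frac{2\ell+1}{\beta}}.$$

Letting $\delta\to0$ and $\beta\to\infty$ along sequences proves (11). □

*Proof of Theorem 4.* Part (ii) follows from Lemmas 8, 9 and 11 with $b_n=L_n$, for which $\ell=1$.

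For (i), let $\ell^*=\limsup_nL_n/\lambda_n$. The theorem of Lai, Robbins and Wei [11] gives $\hat\theta_n\to\theta^*$ a.s. whenever A2 holds and the noise terms are independent and centered with uniformly bounded variances. Lemmas 8 and 9 therefore yield

$$\limsup_n\rho(\Theta_n)^2=\limsup_n\tau_n^2/\lambda_n\quad\text{a.s.}$$

If $\ell^*<\infty$, Lemma 11 with $b_n=\lambda_n$ proves (3).

If $\ell^*=\infty$, fix a positive integer $\ell$ and take $b_n=\max\{\lambda_n,L_n/\ell\}$. This sequence satisfies the hypotheses of Lemma 11, with $\limsup_nL_n/b_n=\ell$. Since $b_n\ge\lambda_n$, we obtain $\limsup_n\tau_n^2/\lambda_n\ge2\sigma^2\ell/q$ a.s. Letting $\ell\to\infty$ completes the proof. □

## APPENDIX III
## PROOFS OF THEOREM 5 AND COROLLARY 6

*Sufficiency in Theorem 5.* Suppose that (5) holds. If $\nu\le2$, then $\min\{1,y\}\le y^{\nu/2}$ for $y\ge0$, so (2) holds and Corollary 3 applies. If $\nu>2$, the variances are bounded, and Lemma 10 with $b_n=\lambda_n$ and $\ell=0$ gives (c). Theorem 2 then applies.

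*Necessity in Theorem 5.* Let $g_t=\sqrt{h_t/\lambda_t}$, which tends to zero, and suppose that $\sum_tg_t^\nu=\infty$. Define independent noise terms as follows. If $t\ge n_0$ and $0<g_t\le1$, let $N_t$ take each of the values $\pm1/g_t$ with probability $g_t^\nu/2$, and the value $0$ otherwise. For all other $t$, let $N_t=0$.

Then A1 holds and $\mathbb E|N_t|^\nu\le1$. By the second Borel–Cantelli lemma, a.s. $g_t|N_t|=1$ infinitely often. On the other hand, the triangle inequality and monotonicity give

$$g_t|N_t|=\|\varphi_tN_t\|_{(t)}\le\sqrt{W_t/\lambda_t}+\sqrt{W_{t-1}/\lambda_{t-1}}.$$

So (c) fails, and by Theorem 2 SPS is not strongly consistent.

Consistency for the whole class thus forces $\sum_tg_t^\nu<\infty$, and hence $\sum_tg_t^{\max\{\nu,3\}}<\infty$. Theorem 4(i) now applies to i.i.d. standard Gaussian noise, which belongs to the class. It gives $L_n/\lambda_n\to0$. □

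*Proof of Corollary 6.* Fix $a>0$ and $t>n_0$. Jensen's inequality in an eigenbasis of $V_t$ gives

$$h_t^{1+a}\le\|\varphi_t\|^{2a}\,\varphi_t^\top V_t^{-1-a}\varphi_t.$$

The function $V\mapsto\operatorname{tr}V^{-a}$ is convex on positive definite matrices, with gradient $-aV^{-1-a}$. Its tangent inequality at $V_t$ reads

$$a\,\varphi_t^\top V_t^{-1-a}\varphi_t\le\operatorname{tr}V_{t-1}^{-a}-\operatorname{tr}V_t^{-a}.$$

The right-hand side telescopes and the regressors are bounded, so $\sum_th_t^{1+a}<\infty$ for every $a>0$. This implies A3. With $a=\nu/2-1$, it also implies both series conditions of Theorem 4. The stated equivalence follows from (3). □

## APPENDIX IV
## PROOF OF PROPOSITION 7

*Regressors.* Put

$$l_k=\lceil(\log_2k)/m\rceil,\qquad\eta_k=3(\log l_k)/l_k,$$

and choose $k_0$ so that $0<\eta_k<1$ for all $k\ge k_0$. Let $\varphi_1=1$. Divide the times $t\ge2$ into consecutive groups indexed by $k\ge k_0$, where group $k$ has $l_k$ elements and ends at time $t_k$. Set $t_{k_0-1}=1$. For $t$ in group $k$, choose $\varphi_t>0$ so that $V_t=V_{t-1}/(1-\eta_k)$. Then $h_t=\eta_k$, and

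$$V_{t_{k-1}}/V_{t_k}=(1-\eta_k)^{l_k}\le l_k^{-3}=o(\eta_k). \tag{14}$$

Thus $V_{t_k}$ grows at least geometrically, while $t_k=O(k\log k)$. It follows that $\lambda_n/n\to\infty$. For $\gamma>1$ we have $\eta_k^{-\gamma}/\log k\to\infty$, so $\sum_kl_k\exp(-\eta_k^{-\gamma})<\infty$.

*Noise.* For $k\ge k_0$, let $N_{t_k}=\pm\varphi_{t_k}$ with independent uniform signs. Let all other $N_t$ be zero. For $t_k\le n<t_{k+1}$,

$$\sqrt{W_n/\lambda_n}=|\hat\theta_n-\theta^*|\le\frac{\varphi_{t_k}^2+V_{t_{k-1}}}{V_{t_k}}\le\eta_k+l_k^{-3}.$$

Hence A1 and (c) hold.

*Failure of consistency.* Let $E_k$ be the event that, for every $i\ge1$, the sign $\alpha_{i,t}$ equals $-1$ at $t=t_k$ and $+1$ on the rest of group $k$. These events are independent, and

$$\mathbb P(E_k)=2^{-(m-1)l_k}\ge2^{1-m}/k.$$

So a.s. infinitely many of them occur.

Suppose that $E_k$ occurs. Let $n=t_k$, $s=\operatorname{sign}N_n$ and $\theta=\theta^*+s/2$, and put

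$$y_t=s\varphi_t(Y_t-\varphi_t\theta)=s\varphi_tN_t-\varphi_t^2/2.$$

Then $y_n=\eta_kV_n/2$, and the other terms of group $k$ sum to $-(1/2+o(1))V_n$. By (14), the earlier terms satisfy

$$\sum_{t\le t_{k-1}}|y_t|\le\tfrac32V_{t_{k-1}}=o(\eta_kV_n).$$

Let $P_i$ and $Q_i$ be the sums of $y_t$ over those $t\le n$ with $\alpha_{i,t}=+1$ and $\alpha_{i,t}=-1$, respectively. For large $k$, the estimates above give $P_i<0<Q_i$ for every $i\ge1$. Therefore

$$\sqrt{V_n}\,|S_i(\theta)|=|P_i-Q_i|>|P_i+Q_i|=\sqrt{V_n}\,|S_0(\theta)|.$$

Thus $\theta\in\hat\Theta_n$, and a.s. $\rho(\hat\Theta_n)\ge1/2$ infinitely often. □
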